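# A short derivation of the next-to-leading order capacity of the nondispersive nonlinear fiber channel in the intermediate power region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panarin, Reznichenko and Terekhov found the first correction in the noise power to the per-sample capacity of the nondispersive nonlinear fiber channel by expanding a path integral. We obtain their formula from one variance, one Gaussian regression and Gibbs' inequality. The proof covers all input distributions of a given average power and bounds the remainder uniformly in the intermediate power region. It also writes the correction as a sum of positive terms.

## I. Introduction

The capacity of a linear channel with additive Gaussian noise is $\log(1+\mathrm{SNR})$, where SNR is the signal-to-noise power ratio [1]. In an optical fiber the Kerr effect turns amplitude noise into phase noise and changes this law. The simplest model of the effect is the per-sample channel with zero dispersion,

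$$\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z),\qquad \psi(0)=X,\quad \psi(L)=Y. \tag{1}$$

Here $\gamma>0$, and $\eta$ is circular white Gaussian noise of power $Q$ per unit length. The capacity $C$, in nats per symbol, is the supremum of the mutual information $I=H[Y]-H[Y|X]$ over inputs with $\mathbb E|X|^2=P$. We put $\mathrm{SNR}=P/(QL)$.

The conditional probability density function (PDF) of this channel is known as an infinite series [2–4]. Capacity bounds were obtained from it in Refs. [3–5]. Terekhov, Reznichenko, Kharkov and Turitsyn [6] studied the intermediate power region

$$QL\ll P\ll(\gamma^2L^3Q)^{-1}. \tag{2}$$

In the leading order they found the optimal input PDF and the capacity:

$$P^{(0)}[X]=\frac{N_0\,e^{-\lambda_0|X|^2}}{\sqrt{1+\gamma^2L^2|X|^4/3}}, \tag{3}$$

$$C_0=\log\mathrm{SNR}+\lambda_0P-\log(\pi N_0P)-1. \tag{4}$$

The positive numbers $N_0$ and $\lambda_0$ are fixed by the normalization and by the power $P$. They do not depend on $Q$. Panarin, Reznichenko and Terekhov [7] calculated the next term. With $\tilde\gamma=\gamma LP/\sqrt3$, it is

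$$\Delta C=\frac1{\mathrm{SNR}}\Big\{\pi N_0P\Big[\frac{214}{375}-\frac8{375}\Big(\frac{\lambda_0P}{\tilde\gamma}\Big)^2\Big]+\lambda_0P\Big[\frac{137}{150}+\frac8{375}\Big(\frac{\lambda_0P}{\tilde\gamma}\Big)^2\Big]-\frac{347}{750}(\lambda_0P)^2\Big\}. \tag{5}$$

Their calculation expands the classical trajectory of a path integral to third order and the fluctuation factor to second order. It then corrects the output PDF, the optimal input and two Lagrange multipliers. The remainders are not bounded. The later review [8] uses the same method and describes its per-sample result as a lower bound. We know of no other derivation of Eq. (5), and we prove it here in the following form.

**Theorem.** *For every integer $n\ge2$ there are constants $c,K>0$, depending only on $n$, such that $\mathrm{SNR}^{-1}+\gamma^2L^3QP\le c$ implies*

$$|C-C_0-\Delta C|\le K\big(\epsilon^{9/8}+\delta\big), \tag{6}$$

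*where*

$$\epsilon=\mathrm{SNR}^{-1}+\gamma L^2Q,\qquad \delta=\min\big\{\gamma^2L^3QP,\ (\gamma^2L^3Q/\lambda_0)^n\big\}.$$

*Moreover, $\Delta C>0$ for every $\tilde\gamma>0$.*

In particular, $C=C_0+\Delta C+O(Q^{9/8})$ as $Q\to0$ for any fixed $P,\gamma,L$.

Two observations shorten the calculation. First, once the output amplitude is fixed, the nonlinearity affects only one real variable, the phase. To the required order, the entropy of the phase is determined by its variance and by the *first* correction to its PDF. Second, the conditional entropy can be written as the mean of a function of the *output* power. Gibbs' inequality then performs the optimization, and no correction to the input (3) is needed. The coefficients come from Eqs. (12) and (15) below. Most of the remaining text bounds the errors.

The tools are known. The description of the nonlinear phase by a Brownian functional goes back to Mecozzi [2]; see also Ho [9]. Bounding capacity with a trial output PDF is the duality method [10]. Keykhosravi, Durisi and Agrell [5] applied it to this channel, together with the splitting of the entropy into amplitude and phase, and evaluated the bound numerically. The loss of entropy proportional to the squared skewness is familiar from the entropic central limit theorem [11]; we prove the version that we need.

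In Sec. II we find the distribution of the output phase, and in Sec. III the conditional entropy. Section IV contains the optimization over inputs. In Sec. V we arrive at Eq. (5) and consider its limiting cases. Section VI concludes the paper.

## II. Conditional PDF of the output phase at large SNR

### A. Reduction to one real variable

We measure distance in units of $L$ and power in units of $QL$. Then $Q=L=1$, $P=\mathrm{SNR}$, and $\gamma$ is replaced by $g=\gamma L^2Q$. The hypothesis of the theorem reads $P^{-1}+g^2P\le c$, so $g\le c$ is small. The letter $K$ denotes constants depending at most on $n$, and KL denotes relative entropy. We put

$$D(s)=1+g^2s^2/3,\qquad f(s)=\tfrac12\log D(s),$$

and note that

$$f'=\frac{g^2s}{3D}\le\frac g3,\qquad sf'=1-\frac1D,\qquad |sf''|\le f'. \tag{7}$$

By rotation invariance we may take $X=\rho\ge0$, and we write $s=\rho^2$. Equation (1) means $d\psi=ig|\psi|^2\psi\,dz+dW$, where $W$ is a complex Brownian motion with $\mathbb E|W_z|^2=z$. Let $Z_z=\psi(z)\exp(-ig\int_0^z|\psi|^2)$. Then $dZ$ equals $dW$ times an adapted factor of modulus one. Hence $Z=\rho+B$, where $B$ is again such a Brownian motion. Writing $Z_1=re^{i\theta}$ with $|\theta|\le\pi$, we have

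$$Y=re^{i\Theta},\qquad \Theta=\theta+g\int_0^1|Z_z|^2dz. \tag{8}$$

For the rest of this section we condition on $r$ and put

$$m=\rho r,\qquad d=r-\rho,\qquad \mu=gm,\qquad D=D(m).$$

The angle $\theta$ has the von Mises PDF, proportional to $e^{2m\cos\theta}$. Split the path as $Z_z=h_z+\beta_z$, where $h_z=(1-z)\rho+zre^{i\theta}$ is the chord. The Brownian bridge $\beta$ is independent of $Z_1$. Its real and imaginary parts are independent, each with covariance $G/2$, where $G(z,z')=\min(z,z')-zz'$. With $\|\cdot\|$ the norm in $L^2[0,1]$, Eq. (8) becomes

$$\Theta=\frac{g(\rho^2+r^2)}3+\theta+g\Big[\frac m3\cos\theta+2\,\mathrm{Re}\int_0^1\bar h_z\beta_z\,dz+\|\beta\|^2\Big]. \tag{9}$$

To discard rare events we will use the following bound for $\rho>0$:

$$\text{the PDFs of }\Theta\bmod2\pi\text{ and of }\Theta\text{ are at most }K\sqrt{1+m}. \tag{10}$$

It follows from the skew-product representation of planar Brownian motion [12]: given the whole path $|Z_z|$, the angle $\theta$ is a centered Gaussian variable reduced modulo $2\pi$. Such a PDF has positive Fourier coefficients, so it is largest at zero. Given the same path, $\Theta-\theta$ is a constant. Averaging over the paths, we bound the PDF of $\Theta\bmod 2\pi$ by the von Mises PDF at zero, which is at most $K\sqrt{1+m}$. The PDF of $\Theta$ is bounded by that of $\Theta\bmod2\pi$.

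### B. Variance of the phase

Let $s$ be large, $\ell=\log s$, and $|d|\le\ell$, so that $m\sim s$. We write $\tilde O(x)$ for a quantity bounded by $K\ell^Kx$. We call a quantity *negligible* if it decreases faster than every power of $s$. All estimates are uniform in $d$ and in $0\le g\le1$.

The PDF of $\zeta=\sqrt{2m}\,\theta$ is bounded by $Ke^{-2\zeta^2/\pi^2}$. It is proportional to $\exp[-\zeta^2/2+\zeta^4/(48m)+O(\zeta^6/m^2)]$. Therefore, up to $O(1/m)$,

$$\frac1{\mathrm{Var}\,\theta}=2m-\frac12,\qquad m\,\mathbb E\cos\theta=m-\frac14,\qquad \mathrm{Var}(m\cos\theta)=\frac18. \tag{11}$$

The four random terms in Eq. (9) are uncorrelated, by independence and by the symmetries $\theta\to-\theta$ and $\beta\to-\beta$. The integrals

$$\iint G\,zz'=\frac1{45},\qquad\iint G\,z(1-z')=\frac7{360},\qquad\iint G^2=\frac1{90}$$

give

$$\begin{aligned}\mathrm{Var}\,\Theta&=\mathrm{Var}\,\theta+g^2\Big[\frac{\mathrm{Var}(m\cos\theta)}9+\frac{2(\rho^2+r^2)}{45}+\frac{7m\,\mathbb E\cos\theta}{90}+\frac1{90}\Big]\\&=\mathrm{Var}\,\theta+g^2\Big[\frac m6+\frac{1+8d^2}{180}+O\Big(\frac1m\Big)\Big].\end{aligned} \tag{12}$$

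Since $g^2/D\le3/m^2$, it follows that

$$\frac12\log\frac{\mathrm{Var}\,\Theta}{\mathrm{Var}\,\theta}=f(m)+\frac{g^2m}{D}\,\frac{16d^2-13}{360}+\tilde O(s^{-2}). \tag{13}$$

### C. First correction to the PDF of the phase

Put

$$v=\frac D{2m},\qquad U=\frac{\Theta-\mathbb E\Theta}{\sqrt v},\qquad \kappa=\frac g{\sqrt v}\le\sqrt{\frac6m}.$$

By Eq. (12), $\mathbb EU^2=1+\tilde O(1/s)$. By Eq. (9), $|U|\le K(1+\zeta^2+\|\beta\|^2)$, so each moment of $U$ is bounded. By Eq. (10), the PDF $p$ of $U$ is at most $Ks$.

When $|\zeta|$ and $\|\beta\|$ are $O(\ell)$, we have

$$h_z=\sqrt m+(z-\tfrac12)d+iz\zeta/\sqrt2+\tilde O(s^{-1/2}).$$

Substitution in Eq. (9) gives

$$U=\xi+\kappa T+\tilde O(1/s), \tag{14}$$

where

$$\xi=\frac1{\sqrt D}\Big(\zeta+\sqrt8\,\mu\int\mathrm{Re}\,\beta\Big),$$

$$T=\frac{1-\zeta^2}{12}+\Big(\|\beta\|^2-\frac16\Big)+2d\int(z-\tfrac12)\,\mathrm{Re}\,\beta+\sqrt2\,\zeta\int z\,\mathrm{Im}\,\beta.$$

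The remainder in Eq. (14) comes from Taylor's formula for $\cos\theta$ and $h_z$. Its gradient in $(\zeta,\beta)\in\mathbb R\times L^2$ is also $\tilde O(1/s)$.

In the same range the PDF of $\zeta$ is $\varphi(\zeta)(1+\tilde O(1/s))$, where $\varphi$ is the standard normal PDF. Up to this factor we may calculate as if $\zeta$ were standard normal. Then $\xi$ is standard normal, and Gaussian regression gives $(\zeta,\beta)=\xi\mathbf e+\omega$, where $\omega$ is independent of $\xi$ and

$$\mathbf e=\frac1{\sqrt D}\Big(1,\ \frac{\mu\,z(1-z)}{\sqrt2}\Big),\qquad\|\mathbf e\|\le1.$$

The second component of $\mathbf e$ is real and symmetric about $z=1/2$. Hence the last two terms of $T$ have zero mean given $\xi$. The first two give

$$\kappa\,\mathbb E[T\,|\,\xi]=\alpha(\xi^2-1),\qquad\alpha=\kappa\Big(-\frac1{12D}+\frac{\mu^2}{60D}\Big)=\kappa\,\frac{\mu^2-5}{60D}. \tag{15}$$

Write $p=p_1+p_2$, where $p_1$ is the contribution of the event $\{|\xi|\le2\ell,\ \|\omega\|\le\ell,\ |U|\le\ell\}$. Under both the true law and the Gaussian one, $\xi$ and $\|\omega\|$ have uniform Gaussian tail bounds. Together with Eq. (14), this shows that $p_2\ge0$ has negligible mass.

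Fix $\omega$ with $\|\omega\|\le\ell$. On $[-2\ell,2\ell]$ the map $\xi\mapsto U$ has derivative $1+\kappa\partial_\xi T+\tilde O(1/s)>0$. It takes each value $u\in[-\ell,\ell]$ once, at $\xi=u-\kappa T(u,\omega)+\tilde O(1/s)$. The resulting density at $u$ is

$$\frac{\varphi(\xi)}{\partial_\xi U}=\varphi(u)\big[1+\kappa(u-\partial_u)T(u,\omega)+\tilde O(1/s)\big].$$

We average over $\omega$ using Eq. (15). The restriction $\|\omega\|\le\ell$ changes the average of the bracket negligibly. Thus

$$p_1(u)=\varphi(u)\big[1+\alpha(u^3-3u)+\tilde O(1/s)\big],\qquad|u|\le\ell. \tag{16}$$

## III. Calculation of the conditional entropy

### A. Entropy of the phase

We still condition on $r$. With $\Psi(t)=t\log t-t+1\ge0$, we have exactly

$$H[U]=\tfrac12\log2\pi+\tfrac12\mathbb EU^2-\int\varphi\,\Psi(p/\varphi)\,du.$$

Now $\Psi(1+y)=y^2/2+O(|y|^3)$, $\alpha=O(s^{-1/2})$, and $\int\varphi\,(u^3-3u)^2du=6$. So Eq. (16) gives

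$$\int_{-\ell}^{\ell}\varphi\,\Psi(p_1/\varphi)\,du=3\alpha^2+\tilde O(s^{-3/2}).$$

Replacing $p_1$ by $p$ changes this negligibly, because $|\Psi'(t)|\le K\ell^2$ for $1/2\le t\le Ks/\varphi(\ell)$. For $|u|>\ell$ the integrand is at most $\varphi+p_2\,(K\ell+u^2)$. Its integral is negligible by the Cauchy–Schwarz inequality and $\mathbb EU^4\le K$. Finally, $\mathbb EU^2=1+\log\mathbb EU^2+\tilde O(s^{-2})$. Hence

$$H[\Theta]=\frac12\log(2\pi e\,\mathrm{Var}\,\Theta)-\frac{g^2m(\mu^2-5)^2}{600D^3}+\tilde O(s^{-3/2}). \tag{17}$$

At $g=0$ this formula gives $H[\theta]$.

The receiver observes $\Theta$ only modulo $2\pi$. Let $k$ be the integer nearest to $(\Theta-\mathbb E\Theta)/2\pi$, and let $q_j$ be the probability that $k=j$. The variables $k$ and $\Theta\bmod2\pi$ determine $\Theta$, so the entropy lost in the reduction lies between $0$ and $H[k]$. The inequality $-q\log q\le\min\{\sqrt q,1-q\}$ gives $H[k]\le2\sum_{j\ne0}\sqrt{q_j}$. Markov's inequality gives $q_j\le K(v/j^2)^{2a}$ for $j\neq0$ and $a\in\{1,n\}$. Since $v\le K(s^{-1}+g^2s)$, we obtain

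$$0\le H[\Theta]-H[\Theta\bmod2\pi]\le K\min\{v,v^n\}\le K\big(s^{-2}+w_2(s)\big). \tag{18}$$

Here

$$w_2(s)=\int_0^{g^2s}\min\{1,t^{n-1}\}\,dt$$

is convex and increasing. It lies between $1/n$ and $1$ times $\min\{g^2s,(g^2s)^n\}$.

### B. Average over the output amplitude

From now on $D=D(s)$. Define

$$b(s)=g^2s\Big[\frac1{2D^2}+\frac1{72D}+\frac{(g^2s^2-5)^2}{600D^3}\Big]=f'(s)\Big[\frac{13}{150}+\frac{63}{50D}+\frac8{25D^2}\Big]. \tag{19}$$

The second form follows from $g^2s^2-5=3D-8$. It shows that $0\le b\le g$. We define the remainder $R$ by

$$H[Y|X=\rho]=\log\pi e+\mathbb E\big[f(|Y|^2)-b(|Y|^2)\,\big|\,X=\rho\big]+R(s). \tag{20}$$

We claim that, for small $g$ and all $s\ge0$,

$$|R(s)|\le K\big(w_1(s)+w_2(s)\big),\qquad w_1(s)=g^{1/8}(1+s)^{-11/10}. \tag{21}$$

*Strong signals: $g(1+s)^{12/5}>1$.* Here $s$ is large. The variables $Y$ and $Z_1$ have the same modulus, and $H[Z_1]=\log\pi e$. Therefore $H[Y|X=\rho]-\log\pi e$ is the average over $r$ of $H[\Theta\bmod2\pi]-H[\theta]$. By Eq. (10) these two entropies are $O(\log(2+s+r^2))$, and so is $(f-b)(r^2)$. The event $|B_1|>\ell$ thus contributes negligibly to $R$.

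On the disc $|B_1|\le\ell$ we have $|d|\le\ell$, and we apply Eqs. (13), (17) and (18). Put $\tau=\log(r/\rho)=\mathrm{Re}\log(1+B_1/\rho)$, so that $m=se^\tau$ and $r^2=se^{2\tau}$. For averages over the disc,

$$\mathbb E\tau=0,\qquad\mathbb E\tau^2=\frac1{2s}+\tilde O(s^{-3/2}),\qquad\mathbb Ed^2=\frac12+\tilde O(s^{-1/2}).$$

The first equality is the mean value property of harmonic functions. The third derivative of $f(se^\tau)$ in $\tau$ is uniformly bounded, so

$$\mathbb E\big[f(m)-f(r^2)\big]=-\frac34(sf')'+\tilde O(s^{-3/2})=-\frac{g^2s}{2D^2}+\tilde O(s^{-3/2}).$$

This is the first term of $-b(s)$.

The function $b$, and the coefficients depending on $m$ in the correction terms of Eqs. (13) and (17), have derivatives $O(s^{-2})$ near $s$. We may therefore replace their arguments by $s$ at the cost of $\tilde O(s^{-3/2})$. The correction in Eq. (13) then averages to $-g^2s/(72D)$, the second term of $-b(s)$. Equation (17) supplies the third term. Thus $|R|\le K(1+s)^{-7/5}+Kw_2$, and $(1+s)^{-7/5}\le w_1$ in this range.

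*Weak signals: $g(1+s)^{12/5}\le1$.* The process $\tilde\psi(z)=\psi(z)e^{-igsz}$ is a Brownian motion started at $\rho$ with the added drift $F=ig(|\psi|^2-s)\tilde\psi$. Since $|\psi|=|\rho+B|$,

$$A^2\equiv\mathbb E\int_0^1|F|^2dz\le Kg^2(1+s)^2.$$

By Girsanov's theorem, a standard Brownian motion with an added adapted drift $F$ has relative entropy at most $\frac12\mathbb E\int|F|^2$ with respect to Wiener measure (Ref. [13], Proposition 1). Our real components have variance $z/2$, so $\mathrm{KL}(\tilde\psi(1)\,\|\,Z_1)\le A^2$. Also, the root mean square of $\tilde\psi(1)-\rho$ differs from $1$ by at most $A$. Hence

$$H[Y|X=\rho]=\log\pi+\mathbb E|\tilde\psi(1)-\rho|^2-\mathrm{KL}(\tilde\psi(1)\,\|\,Z_1)=\log\pi e+O(A).$$

Since $0\le f(t)\le gt$ and $0\le b\le g$, we get $|R|\le Kg(1+s)\le Kw_1$. This proves Eq. (21).

## IV. Optimization over the input signal distribution

Write $\lambda=\lambda_0$ and $\nu=\pi N_0$, so that $C_0=\lambda P-\log\nu-1$. Under the input (3), the power $s=|X|^2$ has the PDF $\nu e^{-\lambda s-f(s)}$. We denote its averages by $\langle\cdot\rangle$. Because $e^{-f}$ decreases, $\lambda s$ is stochastically smaller than a standard exponential variable:

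$$\langle u(\lambda s)\rangle\le\int_0^\infty u(t)e^{-t}dt\quad\text{for increasing }u. \tag{22}$$

For a rational function $u$ without poles on $[0,\infty)$, integration by parts gives

$$\langle(\lambda+f')u\rangle=\nu\,u(0)+\langle u'\rangle. \tag{23}$$

In particular, $\lambda\le1/P$ and $\nu=\lambda+\langle f'\rangle\le P^{-1}+g=\epsilon$. We now prove that

$$C=C_0+\lambda+\langle b\rangle+O(\epsilon^{9/8}+\delta). \tag{24}$$

### A. Upper bound

Take any input of power $P$. By Eq. (8), $\mathbb E[|Y|^2\,|\,X]=|X|^2+1$. Both $w_1$ and $w_2$ are convex and satisfy $w_i(s)\le3w_i(s+1)$. Jensen's inequality therefore gives $\mathbb Ew_i(|X|^2)\le3\,\mathbb Ew_i(|Y|^2)$.

If $\delta=g^2P$, we put $w=Kw_1$ and use $\mathbb Ew_2(|X|^2)\le\delta$. Otherwise $g^2/\lambda\le c^{1/n}$ is small, and we put $w=K(w_1+w_2)$. In both cases Eqs. (20) and (21) give

$$H[Y|X]\ge\log\pi e+\mathbb E(f-b-w)(|Y|^2)-K\delta.$$

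In both cases also $w\le K+\lambda s/2$. Using $\int_0^\infty w_1\,ds=10g^{1/8}$ for $w_1$, and Eq. (22) for $w_2$, we find

$$\langle we^w\rangle\le K(\nu g^{1/8}+\delta)\le K(\epsilon^{9/8}+\delta).$$

Gibbs' inequality states that $H[Y]\le\mathbb EV(|Y|^2)+\log\big(\pi\int_0^\infty e^{-V}ds\big)$. We take $V=\lambda s+f-b-w$. The terms that depend on the input cancel in the mutual information, leaving

$$I\le C_0+\lambda+\log\langle e^{b+w}\rangle+K\delta.$$

Since $0\le b\le g$,

$$\log\langle e^{b+w}\rangle\le\langle e^{b+w}-1\rangle\le\langle b\rangle+Kg^2+K\langle we^w\rangle.$$

This is the upper bound in Eq. (24).

### B. Lower bound

Take the input (3). Then $Y$ and $X+B_1$ are rotation invariant, and their moduli have the same law. So they have the same PDF $P_{\rm out}$. With $\Phi(y)=\lambda|y|^2+f(|y|^2)$,

$$\frac{P_{\rm out}[y]}{P^{(0)}[y]}=\mathbb E\,e^{\Phi(y)-\Phi(y+B_1)}.$$

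By Eq. (7), the Hessian of $\Phi$ has norm at most $6\epsilon$, and $|\nabla\Phi|^2\le8\epsilon(1+\lambda|y|^2)$. The exponent thus differs from $-\nabla\Phi\cdot B_1$ by at most $3\epsilon|B_1|^2$. The Jensen and Cauchy–Schwarz inequalities give

$$e^{-3\epsilon}\le\frac{P_{\rm out}}{P^{(0)}}\le\frac{e^{|\nabla\Phi|^2/2}}{\sqrt{1-6\epsilon}}.$$

By Eq. (22),

$$\mathrm{KL}(P_{\rm out}\|P^{(0)})\le\big\langle(P_{\rm out}/P^{(0)}-1)^2\big\rangle\le K\epsilon^2.$$

The last inequality also gives $\mathbb Eb(|Y|^2)=\langle b\rangle+O(g\epsilon)$. The output entropy is

$$H[Y]=\log(\pi/\nu)+\lambda(P+1)+\mathbb Ef(|Y|^2)-\mathrm{KL}(P_{\rm out}\|P^{(0)}).$$

We subtract the average of Eq. (20). The terms with $f$ cancel, and

$$I=C_0+\lambda+\langle b\rangle-\langle R\rangle+O(\epsilon^2).$$

By Eqs. (21) and (22), $\langle|R|\rangle\le K(\nu g^{1/8}+\delta)$. This proves Eq. (24).

## V. Capacity in the next-to-leading order

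The correction $\lambda+\langle b\rangle$ in Eq. (24) is positive by Eq. (19). It remains to evaluate it. Taking $u=D^{-j}$ in Eq. (23) gives

$$(2j+1)\langle f'D^{-j}\rangle=\nu-\lambda\langle D^{-j}\rangle.$$

Taking $u=s$ and $u=s/D=3f'/g^2$ gives

$$\langle D^{-1}\rangle=\lambda P,\qquad\langle D^{-2}\rangle=\frac23\lambda P+\frac{\lambda(\nu-\lambda)}{g^2}.$$

We insert these in the second form of Eq. (19):

$$\begin{aligned}\lambda+\langle b\rangle&=\lambda+\frac{13}{150}(\nu-\lambda)+\frac{21}{50}(\nu-\lambda^2P)+\frac8{125}\Big(\nu-\frac23\lambda^2P-\frac{\lambda^2(\nu-\lambda)}{g^2}\Big)\\&=\frac{214}{375}\nu+\frac{137}{150}\lambda-\frac{347}{750}\lambda^2P-\frac8{125}\,\frac{\lambda^2(\nu-\lambda)}{g^2}.\end{aligned} \tag{25}$$

Since $(\lambda P/\tilde\gamma)^2=3\lambda^2/g^2$, this is the quantity $\Delta C$ of Eq. (5). The theorem is proved. ∎

We next recover the two limiting cases found in Ref. [7]. The variable $t=gs/\sqrt3$ has mean $\tilde\gamma$ and a PDF proportional to $e^{-at}/\sqrt{1+t^2}$, where $a=\sqrt3\lambda/g$.

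For $\tilde\gamma\to0$ we have $a\to\infty$ and $\langle t^j\rangle=j!\,a^{-j}(1+O(a^{-2}))$. Hence $\lambda P=\langle D^{-1}\rangle=1-2\tilde\gamma^2+O(\tilde\gamma^4)$ and $P\langle b\rangle=\frac53\tilde\gamma^2+O(\tilde\gamma^4)$. Therefore

$$\Delta C=\frac1{\mathrm{SNR}}\Big(1-\frac{\tilde\gamma^2}3+O(\tilde\gamma^4)\Big). \tag{26}$$

For $\tilde\gamma\to\infty$ we have $a\to0$. The normalization integral is asymptotic to $\log(1/a)$, and $\tilde\gamma\sim1/(a\log(1/a))$. Hence $\lambda P\sim1/\log\tilde\gamma$ and $\nu\sim g/(\sqrt3\log\tilde\gamma)$. In the original units,

$$\Delta C\sim\frac{214}{375}\,\frac{\gamma L^2Q}{\sqrt3\,\log\tilde\gamma}. \tag{27}$$

These limits also let us compare the remainder with the correction. By continuity and positivity, $\Delta C$ is of order $\epsilon/\log(2+\tilde\gamma)$ and $1/\lambda$ is of order $P\log(2+\tilde\gamma)$, uniformly in $\tilde\gamma$. Fix $0<\sigma<1$ and choose $n>1/\sigma$. Then Eq. (6) gives

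$$C=C_0+(1+o(1))\,\Delta C\qquad\text{as }\mathrm{SNR}\to\infty\text{ with }\mathrm{SNR}\le(\gamma L^2Q)^{-2+\sigma}. \tag{28}$$

The upper end of the region (2) corresponds to $\mathrm{SNR}=(\gamma L^2Q)^{-2}$. In the part of the region not covered by Eq. (28), the bound (6) still holds and tends to zero, but it need not be smaller than $\Delta C$.

## VI. Conclusion

We have proved the capacity formula of Ref. [7], with a remainder bound that is uniform in the intermediate power region. The correction equals $\lambda+\langle b\rangle$. The term $\lambda$ accounts for the power added by the noise. The three terms of $b$ come from the fluctuation of the output amplitude, the correction to the variance of the phase, and the skewness of the phase. None of them is negative, so the correction is positive for every value of the nonlinearity parameter.

The second-order conditional PDF and the corrected input distribution of Ref. [7] are neither used nor rederived here. The leading-order input (3) already attains the capacity within the error in Eq. (6).

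## References

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 and 623 (1948).

[2] A. Mecozzi, J. Lightwave Technol. **12**, 1993 (1994).

[3] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, Phys. Rev. Lett. **91**, 203901 (2003).

[4] M. I. Yousefi and F. R. Kschischang, IEEE Trans. Inf. Theory **57**, 7522 (2011).

[5] K. Keykhosravi, G. Durisi, and E. Agrell, *Bounds on the per-sample capacity of zero-dispersion simplified fiber-optical channel models*, arXiv:1708.03102.

[6] I. S. Terekhov, A. V. Reznichenko, Ya. A. Kharkov, and S. K. Turitsyn, Phys. Rev. E **95**, 062133 (2017); arXiv:1508.05774.

[7] A. A. Panarin, A. V. Reznichenko, and I. S. Terekhov, Phys. Rev. E **95**, 012127 (2017); arXiv:1610.00906.

[8] A. V. Reznichenko and I. S. Terekhov, Entropy **22**, 607 (2020).

[9] K.-P. Ho, *Asymptotic probability density function of nonlinear phase noise*, arXiv:physics/0301067.

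[10] A. Lapidoth and S. M. Moser, IEEE Trans. Inf. Theory **49**, 2426 (2003).

[11] S. G. Bobkov, G. P. Chistyakov, and F. Götze, Ann. Probab. **41**, 2479 (2013); arXiv:1104.3994.

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, Berlin, 1999), Chap. V, Sec. 2.

[13] J. Lehec, Ann. Inst. H. Poincaré Probab. Statist. **49**, 885 (2013); arXiv:1006.3028.
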